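# Under-Relaxed Best Responses in the Primal-Dual Game of Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kallio and Ruszczyński replaced a linear program by a game between its primal and dual augmented Lagrangians. We determine how much under-relaxation the two players need when they use exact best responses. Let the constraint matrix have full row rank, let $\chi$ be the largest norm of the inverse of a basis, and let $\rho>0$ be any penalty. For every solvable linear program, and every separable convex program with a Kuhn–Tucker pair, a Jacobi step of length $\tau\in(0,1]$ multiplies a smoothed duality gap by at most
$$\max\{1-\tau,\ (1-\tau)^2+\tau^2\chi^2/\rho^2\}.$$
This factor is best possible for every matrix, and it is below one exactly when $\tau<2\rho^2/(\rho^2+\chi^2)$. It does not depend on the objective or the right-hand side. The method of multipliers, which solves the same primal subproblem, admits no such bound. Stepping from the multiplier updates enlarges the admissible stepsize from order $\rho^2/\chi^2$ to order $\rho/\chi$. Gauss–Seidel steps do the same near a nondegenerate solution, but in the worst case not globally.

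**Keywords:** Linear Programming, Augmented Lagrangians, Best Responses, Under-Relaxation, Condition Numbers.

## 1. Introduction

We study a game associated with the linear program
$$\min\{c^Tx:\ Ax=b,\ x\ge0\} \tag{1.1}$$
and its dual $\max\{b^T\pi: A^T\pi\le c\}$, where $A$ is an $m\times n$ matrix of rank $m$. Fix a penalty $\rho>0$. Player **P** minimizes
$$c^Tx+\pi^T(b-Ax)+\tfrac{\rho}{2}\|b-Ax\|^2$$
over $x\ge0$, and player **D** maximizes
$$b^T\pi+x^T(c-A^T\pi-v)-\tfrac{\rho}{2}\|c-A^T\pi-v\|^2$$
over $\pi$ and $v\ge0$. Kallio and Ruszczyński [7] proved that the Nash equilibria are the optimal primal-dual pairs. They then split the players into single coordinates and analyzed a Jacobi method for the resulting $2n+m$ players. We ask what happens when the two-player game itself is played.

A best response $\bar x$ of **P** solves the subproblem of the method of multipliers, which uses $\bar x$ only for the update
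$$\tilde\pi=\pi+\rho(b-A\bar x). \tag{1.2}$$
A best response of **D** likewise gives one step of the proximal point method for (1.1) (see [13]). Run separately, these methods are finite [12], but for fixed $A$ and $\rho$ they can be arbitrarily slow. In the game they exchange the solutions of their subproblems instead.

We show that, with enough under-relaxation, this exchange gives a global linear rate in which $b$ and $c$ play no part. The problem enters only through
$$\chi=\max\{\|B^{-1}\|:\ B \text{ a basis of } A\},\qquad \mu=\chi/\rho .$$
All norms are Euclidean. The number $\chi$ is the condition number of Dikin, Stewart and Todd (see [14, 15]), and it is at most $m$ if $A$ is totally unimodular. For every $A$ and $\rho$ we find the exact worst-case contraction factor, and hence the exact range of admissible stepsizes.

The linear rates known to us for multiplier methods with a bounded penalty rest on an error bound or a growth condition whose constant involves the objective and the right-hand side [10, 11, 13]. The same is true of the restarted primal-dual methods of [1]. Our rate needs no such condition, even for separable convex programs. Cole, Hertrich, Tao and Végh [3] reduce the dependence on $b$ and $c$ to a logarithmic one by gradually fixing variables. They count gradient steps, whereas we count exactly solved subproblems, so the two bounds are not comparable.

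The closest results on best responses concern zero-sum games. Hofbauer and Sorin [6] proved exponential decay of the gap in continuous time. Zhu and Rockafellar [17] obtained linear convergence from primal-dual feedback in strongly convex-concave quadratic problems. The present game is not zero-sum, and its objectives need not be strictly convex or concave in the players' own variables.

In section 2 we describe the best responses through a perturbation function. The method is stated in section 3, its convergence is proved in section 4, and the rate is shown to be exact in section 5. Section 6 treats players who move in turn.

## 2. The game

Our arguments use only separability of the objective, so we consider the problems
$$\min\Big\{\varphi(x)=\sum_{j=1}^n\varphi_j(x_j):\ Ax=b\Big\},\qquad \max_\pi\ \big[b^T\pi-\varphi^*(A^T\pi)\big]. \tag{2.1}$$
Here the $\varphi_j:R\to R\cup\{+\infty\}$ are proper, closed and convex, and $\varphi^*$ is the conjugate of $\varphi$. Throughout, we assume that $A$ has rank $m$, and that both problems have solutions and the same optimal value. Let $\hat W$ be the set of optimal pairs, and let $d(w)$ be the distance from $w=(x,\pi)$ to $\hat W$.

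Player **P** minimizes in $x$, and **D** maximizes in $(\pi,s)$, the respective functions
$$\Lambda_P(x,\pi)=\varphi(x)+\pi^T(b-Ax)+\tfrac\rho2\|b-Ax\|^2,$$
$$\Lambda_D(x,\pi,s)=b^T\pi-\varphi^*(s)+x^T(s-A^T\pi)-\tfrac\rho2\|s-A^T\pi\|^2 .$$
The game of [7] is the case in which $\varphi_j(x_j)=c_jx_j$ for $x_j\ge0$, $\varphi_j(x_j)=+\infty$ otherwise, and $s=c-v$. Since **P** does not react to $s$, the state of play is $w=(x,\pi)$.

For $g=(z,\eta)\in R^n\times R^m$ define
$$V(g)=\inf_{x,\pi}\{\varphi(x)+\varphi^*(A^T\pi+z)-b^T\pi:\ Ax=b+\eta\}. \tag{2.2}$$
Let $S(g)$ be the set of minimizers, taken to be empty if $V(g)=+\infty$. Problem (2.2) splits into a primal problem that depends only on $\eta$ and a dual problem that depends only on $z$. For (1.1), they have right-hand side $b+\eta$ and cost vector $c-z$, respectively. The function $V$ is convex, $V(0)=0$ and $S(0)=\hat W$.

Substituting $\eta=Ax'-b$ and $z=s-A^T\pi'$, we find
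$$V^*(x,\pi)=\sup_{x'}\big[\pi^T(Ax'-b)-\varphi(x')\big]+\sup_{\pi',s}\big[x^T(s-A^T\pi')+b^T\pi'-\varphi^*(s)\big].$$
This equals $\varphi(x)+\varphi^*(A^T\pi)-b^T\pi$ if $Ax=b$, and $+\infty$ otherwise. Thus $V^*$ is the duality gap. It is non-negative and vanishes exactly on $\hat W$. In particular,
$$\langle g,\hat w\rangle\le V(g)\quad\text{for all } g \text{ and all } \hat w\in\hat W. \tag{2.3}$$

By Lemma A (see the Appendix), $V$ is closed and has the following property:
$$r\in S(g),\ V(g')<\infty\quad\Longrightarrow\quad \|r'-r\|\le\chi\|g'-g\|\ \text{ for some } r'\in S(g'). \tag{2.4}$$

The next inequality takes the place of the zero-sum property.

**Lemma 1.** *If $V(g)<\infty$, $0\le t\le1$ and $r\in S(tg)$, then $\langle g,r\rangle\le V(g)$.*

**Proof.** For $t=0$ this is (2.3). Let $t>0$ and $r=(x,\pi)$. By convexity, Fenchel's inequality and the constraint $Ax=b+t\eta$,
$$tV(g)\ge V(tg)=\varphi(x)+\varphi^*(A^T\pi+tz)-b^T\pi\ge x^T(A^T\pi+tz)-b^T\pi=t\langle g,r\rangle. \qquad\blacksquare$$

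We measure progress by the difference of the players' optimal values,
$$U(w)=\sup_{\pi',s}\Lambda_D(x,\pi',s)-\inf_{x'}\Lambda_P(x',\pi).$$
The substitution used above gives
$$U(w)=\sup_g\big[\langle g,w\rangle-V(g)-\tfrac\rho2\|g\|^2\big]. \tag{2.5}$$

**Lemma 2.** *The supremum in (2.5) is attained at a unique point $g=g(w)$. Best responses $\bar x$ to $\pi$ and $\bar\pi$ to $x$ exist, and the pairs $r=(\bar x,\bar\pi)$ form the set $S(g)$. The point $\tilde w=w-\rho g$ satisfies $g\in\partial V^*(\tilde w)$, and*
$$U(w)=V^*(\tilde w)+\tfrac\rho2\|g\|^2\le\frac{d(w)^2}{2\rho},\qquad d(\tilde w)\le d(w),\qquad d(r)\le\chi\|g\|. \tag{2.6}$$

**Proof.** The function maximized in (2.5) is closed and strongly concave, so $g$ exists and is unique. A pair of responses is optimal exactly when its residuals equal $g$ and it solves (2.2). The set $S(g)$ is non-empty by (2.4).

Optimality in (2.5) means that $\tilde w\in\partial V(g)$. Hence $g\in\partial V^*(\tilde w)$ and $V^*(\tilde w)=\langle g,\tilde w\rangle-V(g)$, which gives the equation in (2.6). The upper bound on $U$ follows by inserting (2.3) into (2.5). The map $w\mapsto\tilde w$ is the proximal map of $\rho V^*$, so it is nonexpansive and fixes $\hat W$. The last inequality is (2.4) with $g'=0$. $\blacksquare$

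Thus $U$ is the Moreau envelope of the duality gap. It is convex, it vanishes exactly on $\hat W$, and its gradient $g(w)$ has Lipschitz constant $1/\rho$. The $\pi$-part of $\tilde w$ is the multiplier update (1.2).

## 3. The method

**Initialization.** Select any $w^0$, a stepsize $\tau\in(0,1]$ and a weight $\sigma\in[0,1]$. Put $k=0$.

**Responses.** In parallel, find any minimizer $\bar x^k$ of $\Lambda_P(\cdot,\pi^k)$ and any maximizer $(\bar\pi^k,\bar s^k)$ of $\Lambda_D(x^k,\cdot,\cdot)$. Put
$$r^k=(\bar x^k,\bar\pi^k),\qquad g^k=(\bar s^k-A^T\bar\pi^k,\ A\bar x^k-b).$$

**Stopping Test.** Obtain $U_k=U(w^k)$ from the two optimal values. Stop if it is zero.

**Prediction.** Put $\tilde w^k=w^k-\rho g^k$.

**Relaxation.** Put
$$w^{k+1}=(1-\tau)\big[\sigma w^k+(1-\sigma)\tilde w^k\big]+\tau r^k, \tag{3.1}$$
and return to Responses with $k+1$ in place of $k$.

For $\sigma=1$ this is the under-relaxed Jacobi method for the two-player game. For $\sigma=0$ the step starts from the multiplier updates, which serve as predictions in [7]. The excluded choice $\sigma=\tau=0$ would run the two multiplier methods with no exchange.

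## 4. Convergence

Let us write $\theta=1-\tau$ and
$$q=\max\{\theta,\ \sigma^2\theta^2+\tau^2\mu^2\}. \tag{4.1}$$

**Theorem 1.** *Under the assumptions of section 2, every step of the method satisfies $U_{k+1}\le qU_k$.*

**Proof.** We drop the index $k$ and mark the next iterate by $+$. By (3.1), $w^+=\theta\tilde w+\theta\sigma\rho g+\tau r$. Since $g^+$ attains the supremum in (2.5) at $w^+$,
$$U(w^+)+\tfrac\rho2\|g^+\|^2=\theta\big[\langle g^+,\tilde w\rangle-V(g^+)\big]+\theta\sigma\rho\langle g^+,g\rangle+\tau\big[\langle g^+,r\rangle-V(g^+)\big]. \tag{4.2}$$
The first bracket is at most $V^*(\tilde w)$.

To estimate the second bracket, put $t=\theta\sigma/q\in[0,1]$. By convexity $V(tg^+)<\infty$, so (2.4) provides $r'\in S(tg^+)$ with $\|r-r'\|\le\chi\|g-tg^+\|$. By Lemma 1,
$$\langle g^+,r\rangle-V(g^+)\le\langle g^+,r-r'\rangle\le\chi\|g^+\|\,\|g-tg^+\|. \tag{4.3}$$
Using $\chi=\rho\mu$, the value of $t$ and (4.1), we obtain
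$$\begin{aligned}\tau\chi\|g^+\|\,\|g-tg^+\|&\le\frac\rho2\Big[\frac{\tau^2\mu^2}{q}\|g^+\|^2+q\|g-tg^+\|^2\Big]\\
&=\frac\rho2\cdot\frac{\tau^2\mu^2+\sigma^2\theta^2}{q}\|g^+\|^2+\frac{q\rho}2\|g\|^2-\theta\sigma\rho\langle g^+,g\rangle\\
&\le\frac\rho2\|g^+\|^2+\frac{q\rho}2\|g\|^2-\theta\sigma\rho\langle g^+,g\rangle .\end{aligned}$$
After substitution into (4.2), all terms containing $g^+$ cancel. By (2.6),
$$U(w^+)\le\theta V^*(\tilde w)+q\,\tfrac\rho2\|g\|^2\le qU(w).\qquad\blacksquare$$

For $\sigma=1$ we have $q<1$ exactly when
$$\tau<\frac{2}{1+\mu^2}=\frac{2\rho^2}{\rho^2+\chi^2}, \tag{4.4}$$
and the best stepsize $\tau=1/(1+\mu^2)$ gives $q=1-\tau$. For $\sigma=0$ the condition is $\tau<1/\mu$, and every $\tau\le1/(1+\mu)$ gives $q=1-\tau$.

The distances to $\hat W$ also decrease at a rate independent of the objective and of $b$.

**Theorem 2.** *Let $q<1$ and $d_0=d(w^0)$. Then, for $k\ge1$,*
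$$V^*(\tilde w^k)\le\frac{q^kd_0^2}{2\rho},\qquad d(r^k)\le\mu q^{k/2}d_0,\qquad d(w^k)\le(1+2\mu)\,q^{(k-1)/2}d_0 .$$
*For the linear program (1.1), let $\delta$ be the infimum of the norms of subgradients of $V^*$ at points outside $\hat W$. Then $\delta>0$, and $\tilde w^k$ is optimal whenever*
$$k>\frac{2\ln\big(d_0/(\rho\delta)\big)}{\ln(1/q)} . \tag{4.5}$$

**Proof.** Theorem 1 and (2.6) give the first two estimates, together with $\|g^k\|\le q^{k/2}d_0/\rho$. Since $d$ is convex, (3.1) and (2.6) yield
$$d(w^{k+1})\le\theta\, d(w^k)+\tau\mu q^{k/2}d_0 .$$
We have $\theta/\sqrt q\le\sqrt\theta$ and $1-\sqrt\theta\ge\tau/2$, so
$$\sum_{i=0}^{k-1}\theta^{k-1-i}q^{i/2}\le\frac2\tau\, q^{(k-1)/2}.$$
The third estimate follows.

For a linear program $V^*$ is polyhedral, so it has finitely many different subdifferentials. Those at non-optimal points are closed and do not contain $0$, whence $\delta>0$. Under (4.5) we have $\|g^k\|<\delta$ and $g^k\in\partial V^*(\tilde w^k)$. Therefore $\tilde w^k\in\hat W$. $\blacksquare$

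**Remark.** The number $\chi$ need not be known. Take $\sigma=0$ and start with $\tau=1$. Whenever the test $U_{k+1}\le(1-\tau)U_k$ fails, halve $\tau$ and repeat the step. By Theorem 1 there are at most $\lceil\log_2(1+\mu)\rceil$ failures in the whole run, and $\tau$ stays above $1/(2+2\mu)$.

Theorem 1 also covers fictitious play, in which $\sigma=1$ and $\tau_k=1/(k+1)$. It gives $(k+1)U_{k+1}\le kU_k$ for $k\ge\mu^2$, so $U_k=O(1/k)$ for every penalty.

## 5. Rate of Convergence

We now show that neither term of (4.1) can be improved, whatever the matrix.

**Theorem 3.** *Fix $A$, $\rho$, $\tau$ and $\sigma$.*

*(i) The supremum of $U_1/U_0$, over all linear programs (1.1) with matrix $A$ and a unique, strictly complementary optimal pair, and over all $w^0\notin\hat W$, equals $q$.*

*(ii) If $q\ge1$, the solution of one of these programs is not asymptotically stable for the method.*

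*(iii) We have $d(w^k)\to0$ for all problems (2.1) with matrix $A$ that satisfy the assumptions of section 2, and for all $w^0$, if and only if $q<1$.*

**Proof.** Let $B$ be a basis with $\|B^{-1}\|=\chi$, let $e$ be the vector of ones, and put $p=B^{-T}e$. For $\varepsilon>0$ define
$$b=\varepsilon Be,\qquad c_B=0,\qquad c_j=1+|A_j^Tp|\ \text{ for the other columns } A_j. \tag{5.1}$$
The only optimal pair $\hat w$ has $\hat x_B=\varepsilon e$, all other $\hat x_j=0$, and $\hat\pi=0$. It is strictly complementary.

For small $g$ the basis $B$ remains optimal in both parts of (2.2). Hence $V(g)=\langle g,\hat w\rangle$ and $S(g)=\{\hat w+Kg\}$, where
$$K(z,\eta)=\big((B^{-1}\eta,0),\,-B^{-T}z_B\big).$$
For $w$ near $\hat w$ it follows that $g(w)=(w-\hat w)/\rho$, $\tilde w=\hat w$, $U(w)=\|w-\hat w\|^2/(2\rho)$, and
$$w^+-\hat w=(\sigma\theta I+\tau K/\rho)(w-\hat w). \tag{5.2}$$
On the plane spanned by a leading pair of singular vectors of $B^{-1}$, the map $K$ is $\chi$ times a rotation through a right angle. On this plane, (5.2) multiplies $U$ by exactly $\sigma^2\theta^2+\tau^2\mu^2$. If $q\ge1$, this number is at least one, which proves (ii).

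Next, start from $w^0=(\hat x,-p)$. For small $\varepsilon$ we have $A^T(-p+\rho b)<c$. Hence $\bar x^0=0$, $\bar\pi^0=0$, $g^0=(0,-b)$ and $V(g^0)=0$. Since $b^Tp=\varepsilon m$,
$$U_0=\varepsilon m+O(\varepsilon^2),\qquad \pi^1=-\theta p+O(\varepsilon).$$
Using $g^0$ as a trial point in (2.5) gives $U_1\ge\theta\varepsilon m-O(\varepsilon^2)$. Letting $\varepsilon\to0$ completes the proof of (i).

Sufficiency in (iii) is Theorem 2. For necessity, take $\varphi_j=0$ for the basic columns, and let $\varphi_j$ be the indicator function of $\{0\}$ for the others. Then (5.2) holds for all $w$. $\blacksquare$

Example (5.1) also shows what the exchange achieves. From a dual feasible point, the method of multipliers projects $\pi+\rho b$ onto the dual feasible set, and so moves by at most $\rho\|b\|$. Starting at $-p$, it needs $\Omega(1/\varepsilon)$ iterations even to halve its error. On the other hand, $V$ is linear on a ball around $0$ with radius of order $\varepsilon$, so $\delta$ is at least of that order. By (4.5), our method with $q<1$ finds the exact solution in $O(\ln(1/\varepsilon))$ iterations.

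For nonlinear objectives the type of convergence can differ. If $m=n=1$, $A=1$, $b=0$ and $\varphi(x)=\frac34|x|^{4/3}$, the method of multipliers satisfies $\pi^k=\pi^{k+1}+\rho(\pi^{k+1})^3$ and converges sublinearly. Theorem 2 still gives a linear rate.

If the stationary rule (3.1) is given up, the dependence on $\mu$ can be reduced further by known gradient methods. Call the computation of one best response for each player a *round*.

**Theorem 4.** *Under the assumptions of section 2, let $N\ge1$ and $(N+1)^2\ge6\mu$. From any $w$, one can find in $2N+1$ rounds a point $r$ with $d(r)\le d(w)/2$.*

**Proof.** We use two results for a convex function $f$ with $L$-Lipschitz gradient. From a point at distance $D$ from a minimizer, $N$ steps of the fast gradient method give $f-\min f\le2LD^2/(N+1)^2$ [2, Theorem 4.4]. From a point with $f-\min f\le\Delta$, $N$ steps of the method OGM-G give $\|\nabla f\|^2\le4L\Delta/(N+1)^2$ [8, Theorem 6.1].

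Apply the two methods in succession to $U$, with $L=1/\rho$. This combination is due to Nesterov and co-authors (see [8, Remark 3.1]). Each gradient costs one round, and the final point has $\|g\|\le\sqrt8\,d(w)/(\rho(N+1)^2)$. By (2.6), the pair $r$ of best responses to this point satisfies
$$d(r)\le\frac{\sqrt8\,\mu}{(N+1)^2}\,d(w)\le\frac{d(w)}2.\qquad\blacksquare$$

We do not know whether the order $\sqrt\mu$ is optimal.

## 6. Gauss–Seidel Steps

Suppose now that the players move in turn:
$$x^{k+1}=\theta x^k+\tau\bar x(\pi^k),\qquad \pi^{k+1}=\theta\pi^k+\tau\bar\pi(x^{k+1}), \tag{6.1}$$
where the bars denote any best responses. Near a unique, strictly complementary solution of (1.1) this iteration is linear, as in (5.2). Apart from $\theta$, its eigenvalues are the roots of
$$(\lambda-\theta)^2+\tau^2\nu^2\lambda=0,$$
where $\rho\nu$ runs through the singular values of the inverse of the optimal basis. This is the setting of Young's theory of successive relaxation [16]. All eigenvalues have modulus $\theta$ when $\tau\le2/(1+\sqrt{1+\mu^2})$, and example (5.1) is unstable when $\tau>2/(1+\mu)$.

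The local analysis thus suggests stepsizes of order $1/\mu$. Globally, the order $1/\mu^2$ of (4.4) cannot be improved. The cycle in the proof below is the roots-of-unity cycle found by Goujaud, Taylor and Dieuleveut [4] for the heavy-ball method. We realize it, up to a small perturbation, by a linear program.

**Theorem 5.** *(i) Under the assumptions of section 2, if $\tau\le1/(1+\mu^2)$, then (6.1) satisfies $U_{k+1}\le(1-\tau)U_k$.*

*(ii) Let positive numbers $\rho$, $\mu$ and $\tau\le1/2$ satisfy $\tau\mu^2\ge18$. Then there is a linear program with $\chi=\rho\mu$ and a unique, strictly complementary optimal pair, for which (6.1) fails to converge to this pair from an open set of starting points.*

If $\tau>1/2$ and $\tau\mu^2\ge18$, then $\tau>2/(1+\mu)$, so local stability already fails.

**Proof.** (i) Write $g=(z,\eta)$ and $g^+=(z^+,\eta^+)$. The step has the form $w^+=\theta w+\tau r$ with $r\in S(z^+,\eta)$. Since $\|(z^+,\eta)-g^+\|\le\|g-g^+\|$, inequality (4.3) holds with $t=1$. With $\sigma=1$ we have $q=\theta$, so this is the value of $t$ used in the proof of Theorem 1. The rest of that proof applies unchanged.

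(ii) The numbers $4\sin^2(\pi/n)$, $n\ge3$, decrease from $3$ to $0$, and the ratio of consecutive terms is at most $16/9$. We can therefore choose $n\ge3$ such that
$$6\tau\le\kappa\le12\tau,\qquad\text{where }\kappa=2-2\cos\psi,\quad \psi=2\pi/n.$$
(In these angles $\pi=3.14\ldots$) Put $\omega=e^{i\psi}$. The map $a\mapsto(\operatorname{Re}(a\omega^{-j}))_{j=1}^n$ is a similarity from the complex plane onto a plane $E\subset R^n$, and we identify the two. Let $P$ be the orthogonal projector onto $E$. With $\chi=\rho\mu$ and $L\ge1/\chi$, define
$$A=\chi^{-1}P+L(I-P),\qquad b=Ae,\qquad c=0 .$$
Then $\|A^{-1}\|=\chi$, and the only optimal pair is $\hat x=e$, $\hat\pi=0$.

The best response of **D** satisfies $A\bar\pi=-(x-e)/\rho$. In the variables $\xi=x-e$ and $\zeta=\chi^2A\pi/\rho$, iteration (6.1) becomes
$$\xi^{k+1}=\theta\xi^k+\tau F_L(\zeta^k),\qquad \zeta^{k+1}=\theta\zeta^k-\tau\mu^2\xi^{k+1}, \tag{6.2}$$
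where $F_L(\zeta)$ is the minimizer of
$$-\langle\zeta,h\rangle+\tfrac12\|Ph\|^2+\tfrac12L^2\chi^2\|(I-P)h\|^2\quad\text{over } h\ge-e .$$
The last term is a quadratic penalty for leaving $E$. Hence, as $L\to\infty$, $F_L$ converges pointwise to the projection $F$ onto $\Omega=\{h\in E:h\ge-e\}$. Each $F_L$ is nonexpansive, so the convergence is uniform on bounded sets.

The set $\Omega$ is a regular $n$-gon centered at $0$, with vertices $a_k=a_0\omega^k$. Its normal cone at $a_k$ consists of the points $a_ky$ with $|\arg y|\le\psi/2$. The sequences
$$\xi_*^k=\frac{\tau}{\omega-\theta}\,a_k,\qquad \zeta_*^k=Ma_k,\qquad M=-\frac{\tau^2\mu^2\omega}{(\omega-\theta)^2},$$
satisfy (6.2) with $a_k$ in place of $F_L(\zeta^k)$. We claim that $\zeta^k_*-a_k$ lies in the interior of the normal cone at $a_k$.

Since $|\omega-\theta|^2=\tau^2+\theta\kappa$,
$$M=\frac{\tau^2\mu^2(\alpha+i\beta)}{(\tau^2+\theta\kappa)^2},\qquad \alpha=2\theta-(1+\theta^2)\cos\psi,\qquad \beta=(1-\theta^2)\sin\psi>0 .$$
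The claim is the inequality $\operatorname{Re}M-\cot(\psi/2)\operatorname{Im}M>1$. As $\alpha-\beta\cot(\psi/2)=\kappa-4\tau+\tau^2$, it reads
$$\tau^2\mu^2(\kappa-4\tau+\tau^2)>(\tau^2+\theta\kappa)^2 .$$
The left side exceeds $18\tau(\kappa-4\tau)$. The right side is at most $\kappa^2$, because $\kappa\ge\tau$. Finally,
$$18\tau(\kappa-4\tau)-\kappa^2=(\kappa-6\tau)(12\tau-\kappa)\ge0,$$
which proves the claim.

Consequently there is $\varepsilon\in(0,\|\zeta^0_*\|)$ such that $F(\zeta)=a_k$ whenever $\|\zeta-\zeta_*^k\|\le\varepsilon$. Choose $L$ so large that $\|F_L-F\|\le\varepsilon/\mu^2$ on these $n$ balls. By (6.2), the inequalities
$$\|\xi^k-\xi_*^k\|\le\varepsilon/\mu^2,\qquad \|\zeta^k-\zeta_*^k\|\le\varepsilon$$
pass from $k$ to $k+1$. If they hold for $k=0$, then $\zeta^k$ stays bounded away from $0$. $\blacksquare$

## Appendix

Bounds of the following kind are classical for linear programs (see [9]). The exchange argument is the one used in proximity theorems for separable convex problems (see [5]).

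**Lemma A.** *Under the assumptions of section 2, property (2.4) holds and $V$ is closed.*

**Proof.** Let $f$ be a separable convex function, and let $h_0,h_1$ lie in the same closed orthant. Convexity in each coordinate gives
$$f(y+h_0)+f(y+h_1)\le f(y)+f(y+h_0+h_1). \tag{A.1}$$
Let $r=(x,\pi)\in S(g)$. Let $(x'',\pi'')$ be any feasible point with finite objective for problem (2.2) at $g'=(z',\eta')$.

Take a closed orthant $O$ containing $x''-x$. The polyhedron $\{h\in O:Ah=\eta'-\eta\}$ contains no line. Its vertices are basic solutions, so their norms are at most $\chi\|\eta'-\eta\|$. Therefore $x''-x=h_0+h_1$, where
$$h_0,h_1\in O,\qquad Ah_0=0,\qquad \|h_1\|\le\chi\|\eta'-\eta\|.$$
Optimality of $x$ gives $\varphi(x+h_0)\ge\varphi(x)$. By (A.1), the feasible point $x+h_1$ satisfies $\varphi(x+h_1)\le\varphi(x'')$.

For the dual part put $J_z(\pi)=\varphi^*(A^T\pi+z)-b^T\pi$, and take a closed orthant $O'$ containing $A^T(\pi''-\pi)+z'-z$. Since $A$ has rank $m$, the polyhedron $\{p:A^Tp+z'-z\in O'\}$ contains no line. Its vertices have the form $-B^{-T}(z'-z)_B$. Therefore $\pi''-\pi=p_0+p_1$, where
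$$A^Tp_0\in O',\qquad A^Tp_1+z'-z\in O',\qquad \|p_1\|\le\chi\|z'-z\|.$$
Applying (A.1) to the separable function $\varphi^*$, we get
$$J_z(\pi+p_0)+J_{z'}(\pi+p_1)\le J_z(\pi)+J_{z'}(\pi'').$$
Since $\pi$ minimizes $J_z$, it follows that $J_{z'}(\pi+p_1)\le J_{z'}(\pi'')$.

Thus the infimum defining $V(g')$ does not change if it is restricted to the ball of radius $\chi\|g'-g\|$ around $r$. The objective is lower semicontinuous, so the infimum is attained in that ball. This proves (2.4).

Finally, let $g^l\to g$ with $V(g^l)\le a$. By (2.4), applied to a point of $S(0)$, there is a bounded sequence $r^l\in S(g^l)$. Any of its accumulation points is feasible for (2.2) at $g$ and has objective value at most $a$. Hence $V(g)\le a$. $\blacksquare$
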